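\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\def\E{\mathbb E}
\def\P{\mathbb P}
\newcommand{\bl}{\overline{\lambda}}
\newcommand{\bpi}{\overline{\pi}}
\newcommand{\nstar}{n^*}
\newcommand{\cX}{\mathcal X}
\newcommand{\cO}{\mathcal O}
\newcommand{\cA}{\mathcal A}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\one}{\mathbf 1}

\begin{document}

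\title{The Sample Complexity of Simple Binary Hypothesis Testing\\ to Second Order, for Every Pair and Every Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of i.i.d.\ samples needed to distinguish two distributions $p$ and $q$ is known up to universal multiplicative constants, by work of Pensia, Jog, and Loh. We replace this characterization by a second-order expansion that holds, with absolute constants, for all $p$, $q$, priors, and error levels, in both the Bayesian and prior-free settings. The leading term is an optimization over the Hellinger family of divergences, and the second term is the logarithm of the curvature of this family. The gap between our upper and lower bounds is explicit. It amounts to a constant factor in the error probability when the curvature is non-degenerate, and it is optimal for every Hellinger order and every size of the curvature. The sample complexity divided by the leading term tends to one uniformly, and we determine the worst case: for prior $\pi$ and Bayes error $\delta$, it is $1-(\log L+1+o(1))/L$ with $L=\log(\pi/\delta)$, up to three samples. Our main technical result is a two-sided estimate of Bahadur--Rao type that needs no assumption on the likelihood ratio. The expansion also holds for quantum states.
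\end{abstract}

\section{Introduction}

In simple binary hypothesis testing, a statistician receives independent samples from one of two known distributions $p$ and $q$ on a discrete domain $\cX$, and must name the distribution. The optimal procedure is the likelihood ratio test. To plan an experiment, however, one needs to know how many samples this test requires.

A test may be randomized. Its type-I error $e_1$ is the probability of answering $q$ under $p$, and its type-II error $e_2$ is the probability of answering $p$ under $q$. We write $\overline x:=1-x$. To exclude trivial cases, we assume that $p\neq q$ and that their supports intersect.

\begin{definition}[Bayesian simple binary hypothesis testing]\label{def:bayes}
For $0<\delta<\pi\le 1/2$, the sample complexity $\nstar$ is the least $n$ for which a test on $n$ samples has $\pi e_1+\bpi e_2\le\delta$. We put $L:=\log(\pi/\delta)$.
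\end{definition}

\begin{definition}[Prior-free simple binary hypothesis testing]\label{def:pf}
For $\alpha,\beta>0$ with $\alpha+\beta<1$, the sample complexity $\nstar$ is the least $n$ for which a test on $n$ samples has $e_1\le\alpha$ and $e_2\le\beta$. We put $L:=\log\frac1{\alpha+\beta}$.
\end{definition}

Pensia, Jog, and Loh \cite[Theorem 2.1]{PJL24} determined the Bayesian sample complexity up to universal constants when $\delta\le\pi/4$ and the Hellinger divergence is at most $1/8$. Kazemi, Pensia, and Jog \cite{KPJ25} reduced the gap to a factor of $4$ for $\delta\le\pi/16$. These bounds hold for all pairs at once, but they do not become more accurate as $\delta$ decreases.

Classical asymptotics have the opposite character. Fix the uniform prior and a pair $p,q$ with the same finite support. The Bahadur--Rao theorem \cite{BR60} then gives
\begin{equation}\label{eq:classical}
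\nstar=\frac{L-\frac12\log L+O_{p,q}(1)}{\CI(p,q)}\qquad(L\to\infty),
\end{equation}
where $\CI$ is the Chernoff information. This expansion is not uniform. For $p=\Ber(\epsilon)$ and $q=\Ber(0)$, we have $\nstar=\lceil L/\CI\rceil$, with no logarithmic term. For two Poisson distributions whose means are small and have a suitable ratio depending on $\delta$, the logarithmic term is twice as large as in \eqref{eq:classical} (Section~\ref{sec:worst}). If the prior is allowed to shrink with $\delta$, even the leading term changes. This suggests two questions.

\begin{question}\label{q:first}
Is there a simple formula whose ratio to $\nstar$ tends to one as $L\to\infty$, uniformly over distributions and priors? How fast is the convergence?
\end{question}

\begin{question}\label{q:second}
For a given instance, what takes the place of the term $\frac12\log L$ in \eqref{eq:classical}?
\end{question}

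We answer both in Section~\ref{sec:results}.

\section{Our results}\label{sec:results}

Section~\ref{sub:main} states the expansion and Section~\ref{sub:opt} shows that it is optimal. Section~\ref{sub:worst} identifies the worst case, and Section~\ref{sub:quantum} treats quantum states.

\subsection{Sample complexity to second order}\label{sub:main}

For $\lambda\in[0,1]$, define
\[
C_\lambda:=-\log\sum_{x:\,p(x)q(x)>0}p(x)^\lambda q(x)^{\bl}.
\]
This function is continuous and concave on $[0,1]$ and positive on $(0,1)$, where $1-e^{-C_\lambda}$ is the divergence $\mathcal H_\lambda(p,q)$ of \cite{PJL24}. The error requirement enters through
\[
\ell_\lambda:=\lambda\log\frac\pi\delta+\bl\log\frac{\bpi}\delta\quad\text{(Bayesian)},
\qquad
\ell_\lambda:=\lambda\log\frac\lambda\alpha+\bl\log\frac{\bl}\beta\quad\text{(prior-free)}.
\]
In both cases $\min_\lambda\ell_\lambda=L$. The sample size prescribed by Chernoff's bound is
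\[
N:=\min_{\lambda\in[0,1]}\frac{\ell_\lambda}{C_\lambda},
\]
and we let $\lambda^*$ be a minimizer. The second-order term is governed by the curvature of $C_\lambda$. For $\lambda\in(0,1)$, put
\begin{equation}\label{eq:kappa}
\kappa_\lambda:=\frac{\lambda^2\bl^2\,|C_\lambda''|}{e^{2C_\lambda}-1},\qquad
\rho_\lambda:=\frac{\kappa_\lambda}{\log^2(e/\kappa_\lambda)},\qquad
\gamma_\lambda:=\max(\lambda,\bl).
\end{equation}
We set $\rho_\lambda=0$ if $\kappa_\lambda=0$ or $\lambda\in\{0,1\}$. We will see that $0\le\rho_\lambda\le\kappa_\lambda\le1$. Finally, define two nondecreasing functions of $x\ge0$:
\begin{equation}\label{eq:UW}
U_\lambda(x):=\frac12\log(1+\rho_\lambda x),\qquad
W_\lambda(x):=\gamma_\lambda\log\frac{1+x}{1+\rho_\lambda x}.
\end{equation}

\begin{theorem}[Second-order expansion]\label{thm:main}
There is an absolute constant $K$ such that, for all $p$ and $q$ and every instance of Definition~\ref{def:bayes} or~\ref{def:pf},
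\begin{equation}\label{eq:main}
\inf_{0<\lambda<1}\frac{\ell_\lambda-U_\lambda(\ell_\lambda)-W_\lambda(\ell_\lambda)-K}{C_\lambda}-K
\;\le\;\nstar\;\le\;
\inf_{0<\lambda<1}\frac{\ell_\lambda-U_\lambda(\ell_\lambda)+K}{C_\lambda}+1 .
\end{equation}
If $\rho_{\lambda^*}\ell_{\lambda^*}\ge K$, then both infima may be replaced by the values at $\lambda^*$.
\end{theorem}

Theorem~\ref{thm:main} answers Question~\ref{q:second}. One may think of $1+\rho_\lambda\ell_\lambda$ as the effective number of observations that move the log-likelihood ratio when the data are ambiguous. We comment on three cases.

\begin{enumerate}
\item Suppose $\rho_{\lambda^*}\ell_{\lambda^*}\ge K$. Since $0\le W_\lambda\le\log(1/\rho_\lambda)$, the theorem gives
\[
\left|\nstar-\frac{\ell_{\lambda^*}-\frac12\log\ell_{\lambda^*}}{C_{\lambda^*}}\right|
\le\frac{\frac12\log(1/\rho_{\lambda^*})+O(1)}{C_{\lambda^*}}+O(1),
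\]
with absolute constants. This is \eqref{eq:classical} for arbitrary priors, with the dependence on $(p,q)$ made explicit. When $\kappa_{\lambda^*}$ is of constant order, it determines $\nstar$ up to a factor $1+O(1/L)$ and a bounded number of samples.

\item Whatever the curvature, $U_\lambda(x)+W_\lambda(x)\le\gamma_\lambda\log(1+x)$. The classical coefficient $\frac12$ can thus fall to $0$, or rise to $\max(\lambda,\bl)$, but no further.

\item If $\pi=1/2$ and $\log(p/q)$ is symmetric under the law proportional to $\sqrt{pq}$, then the proof allows $\lambda=1/2$ in the lower bound. Every such pair satisfies $\nstar\ge(L-\frac12\log(1+L)-K)/\CI-K$.
\end{enumerate}

\subsection{Optimality of the expansion}\label{sub:opt}

Both ends of \eqref{eq:main} are reached, for every order and every size of the curvature. Exchanging $p$ and $q$ covers the orders below $1/2$.

\begin{theorem}[Both bounds are attained]\label{thm:tight}
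Fix $\lambda_0\in[1/2,1)$, and let the implied constants depend only on $\lambda_0$. For all $1\le k_0\le L_0$, there are two Bayesian instances with
\[
\pi=1/2,\qquad\lambda^*=\lambda_0,\qquad L\asymp L_0,\qquad1+\rho_{\lambda_0}L\asymp k_0,
\]
such that $\nstar$ is within $O(1/C_{\lambda_0})$ of the upper bound in \eqref{eq:main} for the first, and within $O(1/C_{\lambda_0})$ of the lower bound for the second.
\end{theorem}

\subsection{The worst case over all distributions}\label{sub:worst}

Our next result answers Question~\ref{q:first}. In the worst case, we can identify the constant term as well.

\begin{theorem}[Exact worst case]\label{thm:worst}
In either setting, $\nstar\le\lceil N\rceil$, with equality for $p=\Ber(\epsilon)$ and $q=\Ber(0)$. Moreover,
\[
\inf_{p,q}\frac{\nstar+3}{N}=1-\frac{\log L+1+o(1)}{L}\qquad\text{as }L\to\infty,
\]
uniformly over all $(\pi,\delta)$, respectively $(\alpha,\beta)$, with the given value of $L$.
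\end{theorem}

The upper bound here is classical. When $\delta\le\pi/4$, a majority vote over boundedly many repetitions multiplies both $\log(\pi/\delta)$ and $\log(\bpi/\delta)$, and hence $N$, by any desired constant. Theorem~\ref{thm:worst} therefore also gives $\nstar\asymp\lceil N\rceil$ throughout the range of \cite[Theorem 2.1]{PJL24}.

The formulas in \cite{PJL24,KPJ25} use one $f$-divergence, chosen according to $(\pi,\delta)$. No formula of that kind has the sharp constant.

\begin{proposition}[One divergence is not enough]\label{prop:single}
Fix $0<\delta<\pi\le1/2$. Let $I_f$ be an $f$-divergence and $\Xi$ a nonincreasing function. If $\Xi(I_f(p,q))\le\nstar\le A\,\Xi(I_f(p,q))$ for all pairs with Hellinger divergence at most $1/8$, then $A\ge2$.
\end{proposition}

\subsection{Quantum hypothesis testing}\label{sub:quantum}

\begin{corollary}[Corollary of Theorem~\ref{thm:main} and \cite{CL26}]\label{cor:quantum}
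Let $\varrho\ne\varsigma$ be non-orthogonal density matrices of any finite dimension. Theorem~\ref{thm:main} holds for the number of copies needed to distinguish them by a joint measurement, with $C_\lambda=-\log\operatorname{Tr}\varrho^\lambda\varsigma^{\bl}$.
\end{corollary}

\section{Related work}

The closest works are \cite{PJL24} and \cite{KPJ25}. In our notation, the latter proves $\lceil\ell_\lambda/(4C_\lambda)\rceil\le\nstar\le\lceil\ell_\lambda/C_\lambda\rceil$ for $\delta\le\pi/16$ and one particular $\lambda=\lambda(\pi,\delta)$. The Bayesian bound $\nstar\le\lceil N\rceil$ is Chernoff's \cite{Che52}. Its prior-free form appears in Bruno, Vandenbroucque, and Esposito \cite[Corollary 4]{BVE26}, who also obtain the leading constant for a fixed pair when one error is fixed and the other vanishes. For a fixed pair of quantum states, \cite{NBHWX26,GW26} give expansions of the sample complexity that are finer than ours, with remainders that depend on the pair. For the weak detection regime, which we do not treat, see \cite{AKVZ26}.

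Finite-sample lower bounds by exponential tilting go back to Shannon, Gallager, and Berlekamp \cite{SGB67}, whose use of Chebyshev's inequality loses a standard deviation in the exponent. The Berry--Esseen theorem reduces the loss to a polynomial factor \cite{Nak18,ZL18,LK24}. The resulting bounds involve third or higher moments of the tilted log-likelihood ratio. Theorem~\ref{thm:local} below uses only the variance and the Chernoff exponent, has the optimal dependence on both, and remains valid when the sum is far from Gaussian.

Our proofs use several known ideas. Lemma~\ref{lem:cross} is an exchangeable-pair argument in the sense of Stein \cite{Ste86}. It is related to the local inequalities for weighted sums of random signs in \cite{BKS99,KK19}. The upper bound on the error uses Esseen's concentration inequality \cite{Ess68}. The constant in Theorem~\ref{thm:worst} comes from the entropy method of Ledoux and Massart, as presented in \cite{BLM13}.

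\section{Preliminaries}

\paragraph{Notation:} Logarithms are natural. Except in Section~\ref{sec:tight}, the symbols $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ hide absolute constants. We put $\psi(z):=e^z-1-z$ and
\begin{equation}\label{eq:R}
R_\lambda(x):=U_\lambda(x)+W_\lambda(x)=\gamma_\lambda\log(1+x)-\left(\gamma_\lambda-\tfrac12\right)\log(1+\rho_\lambda x).
\end{equation}
We call $n$ \emph{sufficient} if $n\ge\nstar$. Note that $\nstar\ge1$.

\subsection{A common form for the two problems}

For $a,b\in\mathbb R$, define the overlap
\[
\cO_n(a,b):=\sum_{x\in\cX^n}\min\left\{e^ap^{\otimes n}(x),\,e^bq^{\otimes n}(x)\right\}.
\]
In the Bayesian setting, let $\cA$ consist of the single pair $(\log\frac\pi\delta,\log\frac{\bpi}\delta)$. In the prior-free setting, let $\cA:=\{(\log\frac w\alpha,\log\frac{\overline w}\beta):0<w<1\}$.

\begin{claim}\label{cl:overlap}
An integer $n$ is sufficient if and only if $\cO_n(a,b)\le1$ for all $(a,b)\in\cA$.
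\end{claim}
\begin{proof}
The overlap is the minimum of $e^ae_1+e^be_2$ over all tests, which settles the Bayesian case. The achievable pairs $(e_1,e_2)$ form a compact convex set. By the minimax theorem, the minimum of $\max(e_1/\alpha,e_2/\beta)$ equals $\max_{w\in[0,1]}\min(we_1/\alpha+\overline we_2/\beta)$. The inner minimum is zero at $w\in\{0,1\}$.
\end{proof}

In both settings $\ell_\lambda=\sup_{(a,b)\in\cA}(\lambda a+\bl b)$. For $\lambda\in(0,1)$, the supremum is attained at a pair $(a_\lambda,b_\lambda)$, which corresponds to $w=\lambda$ in the prior-free case. Differentiating gives $\ell_\lambda'=a_\lambda-b_\lambda$.

\subsection{Tilting}

Fix $\lambda\in(0,1)$ and weights $(a,b)$. Let $X_1,X_2,\dots$ be i.i.d.\ with law $e^{C_\lambda}p^\lambda q^{\bl}$, and put
\[
Y_i:=\lambda\bl\log\frac{p(X_i)}{q(X_i)},\qquad
S_n:=\lambda\bl(a-b)+\sum_{i=1}^nY_i,\qquad
\omega(u):=\min\left\{e^{u/\lambda},e^{-u/\bl}\right\}.
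\]
The identity $\min(A,B)=A^\lambda B^{\bl}\min\{(A/B)^{\bl},(A/B)^{-\lambda}\}$ gives
\begin{equation}\label{eq:tilt}
\cO_n(a,b)=e^{\lambda a+\bl b-nC_\lambda}\,\E\,\omega(S_n).
\end{equation}
Direct computation shows that
\begin{equation}\label{eq:moments}
\E Y_1=-\lambda\bl C_\lambda',\quad
\Var\,Y_1=\lambda^2\bl^2|C_\lambda''|,\quad
\E e^{Y_1/\lambda}\le e^{C_\lambda},\quad
\E e^{-Y_1/\bl}\le e^{C_\lambda}.
\end{equation}
The kernel $\omega$ is a probability density. Its distribution function is
\begin{equation}\label{eq:F}
F(u)=\lambda\,\omega(u)\quad(u\le0),\qquad F(u)=1-\bl\,\omega(u)\quad(u\ge0).
\end{equation}

\subsection{Sums of independent random variables}\label{sub:sums}

In this subsection and in Section~\ref{sec:local}, $Y_1,\dots,Y_n$ are arbitrary independent random variables, and $S$ is their sum plus a constant. We write $\sigma^2:=\Var\,S$. We let $(Y_i')$ be an independent copy of $(Y_i)$, with corresponding sum $S'$, and put $D_i:=Y_i-Y_i'$.

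\begin{fact}[Berry--Esseen \cite{vB72}]\label{fact:BE}
If $0<\sigma<\infty$, the distribution function of $(S-\E S)/\sigma$ differs from the standard normal one by at most $\sigma^{-3}\sum_i\E|Y_i-\E Y_i|^3\le\sigma^{-3}\sum_i\E|D_i|^3$.
\end{fact}

\begin{fact}[Esseen \cite{Ess68}]\label{fact:esseen}
$\sup_u\P(u\le S\le u+1)\lesssim\left(\sum_i\E\min(D_i^2,1)\right)^{-1/2}$.
\end{fact}

\begin{fact}[{Tensorization of entropy \cite[Chapters 4 and 6]{BLM13}}]\label{fact:ent}
Let $B(z,z_0):=z\log(z/z_0)-z+z_0$. Let $G,G_1,\dots,G_n$ be functions of $(Y_1,\dots,Y_n)$ with values in a compact subset of $(0,\infty)$, where $G_i$ does not depend on $Y_i$. Then
\[
\E[G\log G]-\E G\,\log\E G\le\sum_i\E B(G,G_i).
\]
\end{fact}

\section{Proof sketch of Theorem~\ref{thm:main}}

By \eqref{eq:tilt}, we have to estimate $\E\,\omega(S_n)$. The Chernoff exponent itself controls exponential moments of the summands, by \eqref{eq:moments}. Hence almost all of the variance comes from increments of size at most $y=\gamma_\lambda\log(1/\rho_\lambda)+O(1)$, and Fact~\ref{fact:esseen} gives the upper bound.

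For the lower bound, we use that $\omega\ge e^{-y}$ on an interval of length exactly $y$. It suffices to show that $S_n$ lies in this interval with probability of order $\min(1,y/\sigma)$. Normal approximation gives such a bound only on an interval that is longer by a constant factor, and that factor would multiply $W_\lambda$. We instead use that a walk with steps of size at most $y$ cannot cross an interval of length $y$ without landing in it. Finally, we choose $\lambda$ so that $S_n$ has mass on both sides of zero.

\section{A local estimate for sums}\label{sec:local}

The following is our main technical result. The summands need not be identically distributed.

\begin{theorem}[Two-sided local estimate]\label{thm:local}
Let $\lambda\in(0,1)$, $\gamma:=\max(\lambda,\bl)$, and $x>0$. Suppose that
\begin{equation}\label{eq:cosh}
\sum_i\E\left[\cosh(D_i/\gamma)-1\right]\le x.
\end{equation}
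Put $\kappa:=\sigma^2/x$, and define $\rho$, $U$, $W$ from $\kappa$ and $\gamma$ as in \eqref{eq:kappa} and \eqref{eq:UW}. Then $\kappa\le1$ and $\E\,\omega(S)\lesssim e^{-U(x)}$. Moreover, $\E\,\omega(S)\gtrsim e^{-U(x)-W(x)}$ under either of the following conditions, where $K_0:=3600^2$:
\begin{enumerate}
\item[(a)] $1/3\le\P(S>0)\le2/3$;
\item[(b)] $\rho x\ge K_0$ and $|\E S|\le\sigma/2$.
\end{enumerate}
\end{theorem}

We first prove the crossing inequality described in the sketch.

\begin{lemma}[Crossing]\label{lem:cross}
Suppose $0<\sigma<\infty$. Let $I\subseteq[u_-,u_+]$ be a closed interval of length $y>0$, and put $\Delta:=\sum_iD_i\one\{|D_i|\le y\}$. If $\P(S\ge u_+,\ S-\Delta\le u_-)\ge\eta>0$, then
\[
\P(S\in I)\ge\frac{\eta^2\,y\,(u_+-u_-)}{16\sigma^2}.
\]
\end{lemma}
\begin{proof}
Write $\widetilde D_i:=D_i\one\{|D_i|\le y\}$ and $\mathcal G:=\{\sum_i\widetilde D_i^2\le4\sigma^2/\eta\}$. Since $\sum_i\E D_i^2=2\sigma^2$, Markov's inequality gives $\P(\mathcal G)\ge1-\eta/2$.

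Let $g(u):=\int_{-\infty}^u\one_I$. Two points at distance at most $y$ that both lie outside $I$ lie on the same side of $I$. Hence
\begin{equation}\label{eq:ramp}
d\,\big(g(u)-g(u-d)\big)\le d^2\big(\one_I(u)+\one_I(u-d)\big)\qquad\text{for }|d|\le y.
\end{equation}
Consider the map that exchanges $Y_i$ and $Y_i'$ if $|D_i|\le y$, and does nothing otherwise. It preserves the joint law and the event $\mathcal G$. It negates $\widetilde D_i$ and sends $S$ to $S-\widetilde D_i$. Using this symmetry, then \eqref{eq:ramp}, and then the symmetry again, we obtain
\[
\E\big[\widetilde D_i\,g(S);\mathcal G\big]
=\tfrac12\E\big[\widetilde D_i\big(g(S)-g(S-\widetilde D_i)\big);\mathcal G\big]
\le\E\big[\widetilde D_i^2\,\one_I(S);\mathcal G\big].
\]
Summing over $i$ gives $\E[\Delta g(S);\mathcal G]\le(4\sigma^2/\eta)\,\P(S\in I)$.

Applying all $n$ maps at once shows that
\[
\E[\Delta g(S);\mathcal G]=\tfrac12\E\big[\Delta\big(g(S)-g(S-\Delta)\big);\mathcal G\big].
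\]
The integrand is nonnegative because $g$ is nondecreasing. It is at least $(u_+-u_-)y$ on a subset of $\mathcal G$ of probability at least $\eta/2$. Comparing the two estimates proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Since $\cosh z-1\ge z^2/2$, condition \eqref{eq:cosh} gives $\kappa\le1$. For $z\ge3$, we have $\cosh z-1\ge e^z/3$. Also, $d^je^{-d/\gamma}$ is decreasing in $d\ge3$ when $0\le j\le3$. Therefore
\begin{equation}\label{eq:tail}
\sum_i\E\big[|D_i|^j;\,|D_i|>y\big]\le3x\,y^je^{-y/\gamma}\qquad(y\ge3,\ 0\le j\le3).
\end{equation}
If $\kappa=0$, the upper bound is trivial and neither (a) nor (b) can hold. So assume $\kappa>0$, and put $\Lambda:=\log(e/\kappa)\ge1$. Then
\begin{equation}\label{eq:Lambda}
\sigma^2=\rho x\Lambda^2,\qquad\Lambda-1\le\log(1/\rho)=\Lambda-1+2\log\Lambda\le3(\Lambda-1).
\end{equation}
Let $y:=\gamma\log(1/\rho)+12$, so that $\Lambda/2\le y\le12\Lambda$ and $e^{-y/\gamma}\le\rho e^{-12}$. Since $432e^{-12}<1/300$, \eqref{eq:tail} and \eqref{eq:Lambda} yield
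\begin{equation}\label{eq:cut}
\sum_i\E\big[D_i^2;|D_i|>y\big]\le\frac{\sigma^2}{300},\qquad
\sum_i\E|D_i|^3\le3y\sigma^2,\qquad
\frac1{2\sqrt{\rho x}}\le\frac y\sigma\le\frac{12}{\sqrt{\rho x}}.
\end{equation}

\paragraph{Upper bound.} By \eqref{eq:cut},
\[
\sum_i\E\min(D_i^2,1)\ge y^{-2}\sum_i\E\big[D_i^2;|D_i|\le y\big]\ge\frac{\sigma^2}{y^2}\ge\frac{\rho x}{144}.
\]
Since $\omega(u)\le e^{-|u|}$, summing Fact~\ref{fact:esseen} over unit intervals gives $\E\,\omega(S)\lesssim\min\{1,(\rho x)^{-1/2}\}\lesssim e^{-U(x)}$.

\paragraph{Lower bound, Case 1: $\rho x\ge K_0$.} Here $y\le\sigma/300$, so the error in Fact~\ref{fact:BE} is at most $0.01$. The standard normal distribution function exceeds $0.69$ at $1/2$, so (a) implies (b). We may thus assume (b).

Put $I:=[-\lambda y,\bl y]$ and $u_\pm:=\E S\pm0.6\sigma$. Then $I\subseteq[u_-,u_+]$. Fact~\ref{fact:BE} gives
\[
\P(S\ge u_+)\ge\tfrac14,\qquad\P(S'\le\E S-1.1\sigma)\ge\tfrac18.
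\]
We have $S-\Delta=S'+\sum_iD_i\one\{|D_i|>y\}$. The last sum has mean zero and variance at most $\sigma^2/300$, so it exceeds $\sigma/2$ with probability at most $1/75$. Lemma~\ref{lem:cross} applies with $\eta=\frac1{32}-\frac1{75}$, and gives $\P(S\in I)\gtrsim y/\sigma\gtrsim(\rho x)^{-1/2}$. On $I$ we have $\omega\ge e^{-y}=e^{-12}\rho^\gamma$. Since $(1+\rho x)/(1+x)\le2\rho$, we conclude that
\[
\E\,\omega(S)\gtrsim(\rho x)^{-1/2}\rho^\gamma\gtrsim e^{-U(x)-W(x)}.
\]

\paragraph{Lower bound, Case 2: $\rho x<K_0$.} Now (a) holds, and it suffices to show $\E\,\omega(S)\gtrsim(1+x)^{-\gamma}$. We use a different cutoff, $y:=\gamma\log(1+x)+6$, and again put $I:=[-\lambda y,\bl y]$. As $\omega\ge e^{-y}$ on $I$, it is enough to prove $\P(S\in I)\gtrsim1$.

First, $\sigma\lesssim y$. Indeed, if $\kappa\le1/(1+x)$, then $\sigma\le1$. Otherwise $\Lambda\le2y$, and \eqref{eq:Lambda} gives $\sigma^2\le4K_0y^2$.

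Suppose that $\P(S\in I)<1/12$. By (a), the events $\{S>\bl y\}$ and $\{S'<-\lambda y\}$ each have probability at least $1/4$. By \eqref{eq:tail} with $j=0$, we have $S-\Delta=S'$ except with probability $3e^{-6}<1/100$. Lemma~\ref{lem:cross}, with $[u_-,u_+]=I$ and $\eta=1/20$, gives $\P(S\in I)\gtrsim y^2/\sigma^2\gtrsim1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

We return to the tilted sums $S_n$. Call $\lambda\in(0,1)$ \emph{balanced for $n$} if, with the weights $(a_\lambda,b_\lambda)$,
\[
\E F(S_n)=\theta_\lambda:=\bl\cdot\frac1e+\lambda\left(1-\frac1e\right).
\]
The precise level $\theta_\lambda$ will matter only in Section~\ref{sec:worst}. In the symmetric case mentioned after Theorem~\ref{thm:main}, $\lambda=1/2$ is balanced for every $n$.

\begin{lemma}\label{lem:balance}
For every $n\ge1$, some $\lambda$ is balanced for $n$.
\end{lemma}
\begin{proof}
The map $\lambda\mapsto\E F(S_n)$ is continuous on $(0,1)$ by dominated convergence, since $p^\lambda q^{\bl}\le p+q$ and $C_\lambda$ is bounded. For all $u$, we have $F(u)\le\lambda e^{u/\lambda}$ and $1-F(u)\le\bl e^{-u/\bl}$. By \eqref{eq:moments},
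\[
\E F(S_n)\le\lambda\,e^{\bl(a_\lambda-b_\lambda)+nC_\lambda},\qquad
1-\E F(S_n)\le\bl\,e^{\lambda(b_\lambda-a_\lambda)+nC_\lambda}.
\]
In both settings, the first bound tends to $0$ as $\lambda\to0$, and the second tends to $0$ as $\lambda\to1$. The intermediate value theorem completes the proof.
\end{proof}

By Jensen's inequality and \eqref{eq:moments},
\[
\E\cosh(D_1/\gamma_\lambda)=\E e^{Y_1/\gamma_\lambda}\,\E e^{-Y_1/\gamma_\lambda}\le e^{2C_\lambda}.
\]
Thus Theorem~\ref{thm:local} applies to $S_n$ with $x_n:=n(e^{2C_\lambda}-1)$, and its parameter $\kappa$ is exactly $\kappa_\lambda$.

\begin{proposition}\label{prop:overlap}
There is an absolute constant $K_1>0$ such that the following hold for $n\ge1$ and $\lambda\in(0,1)$.
\begin{enumerate}
\item[(i)] $\log\cO_n(a,b)\le\ell_\lambda-nC_\lambda-U_\lambda(nC_\lambda)+K_1$ for all $(a,b)\in\cA$.
\item[(ii)] Suppose that $\lambda$ is balanced for $n$, or that $S_n$ with the weights $(a_\lambda,b_\lambda)$ satisfies condition (b) of Theorem~\ref{thm:local} with $x=x_n$. If $n$ is sufficient, then
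\[
(n+2)C_\lambda\ge\ell_\lambda-R_\lambda(\ell_\lambda)-K_1.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
We have $nC_\lambda\le x_n\le2e^{2C_\lambda}nC_\lambda$. Part (i) follows from \eqref{eq:tilt}, Theorem~\ref{thm:local}, and the monotonicity of $U_\lambda$.

For (ii), we claim that $\E\,\omega(S_n)\gtrsim e^{-R_\lambda(x_n)}$. Under (b), this is Theorem~\ref{thm:local}. Suppose instead that $\lambda$ is balanced. By \eqref{eq:F}, we have $|\P(S_n>0)-\theta_\lambda|\le\E\,\omega(S_n)$. So either $\E\,\omega(S_n)\ge1/30$ or condition (a) holds, and the claim follows in both cases.

If $nC_\lambda>\ell_\lambda$, there is nothing to prove. Otherwise \eqref{eq:R} gives
\[
R_\lambda(x_n)\le R_\lambda(nC_\lambda)+\log\frac{x_n}{nC_\lambda}\le R_\lambda(\ell_\lambda)+2C_\lambda+\log2.
\]
By Claim~\ref{cl:overlap} and \eqref{eq:tilt}, we obtain $0\ge\log\cO_n(a_\lambda,b_\lambda)\ge\ell_\lambda-(n+2)C_\lambda-R_\lambda(\ell_\lambda)-O(1)$.
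\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound in \eqref{eq:main} is Proposition~\ref{prop:overlap}(ii), with $n=\nstar$ and $\lambda$ from Lemma~\ref{lem:balance}.

For the upper bound, fix $\lambda$ and let $n:=\lceil(\ell_\lambda-U_\lambda(\ell_\lambda)+K_1+1)/C_\lambda\rceil$. Since $U_\lambda(x)\le x/2$, we have $nC_\lambda\ge\ell_\lambda/2$, and so $U_\lambda(nC_\lambda)\ge U_\lambda(\ell_\lambda)-1$. By Proposition~\ref{prop:overlap}(i) and Claim~\ref{cl:overlap}, $n$ is sufficient.

It remains to prove the lower bound at $\lambda=\lambda^*$ when $\rho_\lambda\ell_\lambda\ge K$. We drop the subscript $\lambda$ and take $K$ large. If $N\le12$, the bound is trivial, so assume $C<\ell/12$. Let $n$ be the largest integer with $(n+2)C<\ell-R(\ell)-K_1$. Since $\ell\ge K$ and $R(\ell)\le\log(1+\ell)$,
\begin{equation}\label{eq:close}
0\le\ell-nC\le R(\ell)+K_1+3C\le\ell/2.
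\end{equation}
We verify condition (b) for $S_n$. Proposition~\ref{prop:overlap}(ii) then shows that $n$ is not sufficient, as required.

First, $\rho x_n\ge\rho\ell/2\ge K_0$. Next, $\rho>0$ means that $\lambda^*$ is an interior minimizer, so $NC'=\ell'=a-b$. By \eqref{eq:moments}, $\E S_n=\lambda\bl(a-b)(\ell-nC)/\ell$. In both settings $\lambda a\ge-1/e$ and $\bl b\ge-1/e$, which gives $\lambda\bl|a-b|\le\ell+4/e\le2\ell$. Using \eqref{eq:close} and $W\le\log(1/\rho)\le3\Lambda$, we find
\[
|\E S_n|\le2(\ell-nC)\le\log(1+\rho\ell)+6\Lambda+2K_1+6C.
\]
On the other hand, $e^{2C}-1\ge C(1+C)^2$, so
\[
\Var\,S_n=\rho x_n\Lambda^2\ge\tfrac12\rho\ell\,\Lambda^2(1+C)^2.
\]
Hence $|\E S_n|/\sqrt{\Var\,S_n}\lesssim\log(\rho\ell)/\sqrt{\rho\ell}$, and this ratio is at most $1/2$ when $K$ is large.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:quantum}]
Let $A$ and $B$ be positive semidefinite, with eigenvalues $A_i$, $B_j$ and orthonormal eigenvectors $u_i$, $v_j$. Cheng and Liu \cite[Theorem 4.2]{CL26} show that
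\[
H\le\min_{0\preceq T\preceq I}\operatorname{Tr}\big[A(I-T)+BT\big]\le2H,\qquad
H:=\sum_{i,j}\frac{A_iB_j}{A_i+B_j}|\langle u_i,v_j\rangle|^2,
\]
where $0/0:=0$. Take the Nussbaum--Szko{\l}a distributions \cite{NS09} of the two states, $p(i,j):=\varrho_i|\langle u_i,v_j\rangle|^2$ and $q(i,j):=\varsigma_j|\langle u_i,v_j\rangle|^2$. They have the same function $C_\lambda$ as the states. For $A=e^a\varrho^{\otimes n}$ and $B=e^b\varsigma^{\otimes n}$, the minimum above lies between $\frac12\cO_n(a,b)$ and $2\cO_n(a,b)$. Claim~\ref{cl:overlap} holds for this minimum, with the same proof. The preceding arguments therefore apply with a larger $K_1$.
\end{proof}

\section{The worst case: Proof of Theorem~\ref{thm:worst}}\label{sec:worst}

By Theorem~\ref{thm:main}, the worst case can occur only for $\lambda$ near $0$ or $1$. There we use entropy, together with the following pointwise bound, proved in Appendix~\ref{app:bregman}.

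\begin{claim}\label{cl:bregman}
Let $c:=2\bl$, $G(u):=1+c-F(u)$, and $\Psi(d):=\lambda e^{d/\lambda}+\bl e^{-d/\bl}-1$. For all real $u$ and $d$, we have $B\big(G(u+d),G(u)\big)\le\omega(u)\Psi(d)$.
\end{claim}

We will also use the elementary bounds
\begin{equation}\label{eq:B}
B(z,z_0)\le\frac{(z-z_0)^2}{z_0},\qquad B(z,z_0)\le\frac{(z-z_0)^2}{2\min(z,z_0)}.
\end{equation}
For $f\in[0,1]$, put
\[
\varphi_c(f):=f\,c\log c+(1-f)(1+c)\log(1+c)-(1+c-f)\log(1+c-f).
\]

\begin{lemma}\label{lem:entropy}
If $n$ is sufficient and $\lambda$ is balanced for $m:=n+1$, then
\[
\varphi_{2\bl}(\theta_\lambda)\le(1+mC_\lambda)\,e^{mC_\lambda-\ell_\lambda}.
\]
\end{lemma}
\begin{proof}
Use the weights $(a_\lambda,b_\lambda)$, and apply Fact~\ref{fact:ent} to $G(S_m)$ with $G_i:=G(S_m-Y_i)$. The left-hand side equals $\varphi_c(\theta_\lambda)-\E\varphi_c(F(S_m))$. The variable $S_m-Y_i$ has the law of $S_n$ and is independent of $Y_i$. Also, $\E\Psi(Y_i)\le e^{C_\lambda}-1$ by \eqref{eq:moments}. Claim~\ref{cl:bregman} therefore gives
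\[
\varphi_c(\theta_\lambda)\le\E\varphi_c(F(S_m))+m(e^{C_\lambda}-1)\,\E\,\omega(S_n).
\]
The function $\varphi_c$ is concave and vanishes at $0$ and $1$. By \eqref{eq:B}, we have $\varphi_c'(0)=B(c,1+c)\le1$ and $-\varphi_c'(1)=B(1+c,c)\le1/(4\bl)$. Hence $\varphi_c(f)\le\min\{f,(1-f)/\bl\}$, and \eqref{eq:F} gives $\varphi_c(F(u))\le\omega(u)$.

Both $n$ and $m$ are sufficient, so \eqref{eq:tilt} gives $\E\,\omega(S_j)\le e^{jC_\lambda-\ell_\lambda}$ for $j\in\{n,m\}$. We conclude using $1-e^{-C_\lambda}\le C_\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
We prove the three assertions in turn.

\paragraph{Upper bound on $\nstar$.} The inequality $\min(A,B)\le A^\lambda B^{\bl}$ gives $\cO_n\le e^{\ell_\lambda-nC_\lambda}$ on $\cA$, for every $\lambda\in[0,1]$. Hence $\nstar\le\lceil N\rceil$.

For $p=\Ber(\epsilon)$ and $q=\Ber(0)$, we have $C_\lambda=\lambda\log(1/\overline\epsilon)$. In the Bayesian setting, $N=L/\log(1/\overline\epsilon)$ and the optimal error is $\pi\overline\epsilon^{\,n}$. In the prior-free setting, $N=\log(\overline\beta/\alpha)/\log(1/\overline\epsilon)$, attained at $\lambda=\overline\beta$, and the least $e_1$ subject to $e_2\le\beta$ is $\overline\beta\,\overline\epsilon^{\,n}$. So $\nstar=\lceil N\rceil$ in both.

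\paragraph{Lower bound on the infimum.} Fix $\varepsilon>0$. As $\bl\to0$, we have $\theta_\lambda\to1-1/e$, and so $\varphi_{2\bl}(\theta_\lambda)\to1/e$. Choose $s_0>0$ such that $\varphi_{2\bl}(\theta_\lambda)\ge e^{-1-\varepsilon}$ whenever $\bl<s_0$. Let $\lambda$ be balanced for $\nstar+1$. We claim that, once $L$ is large in terms of $\varepsilon$,
\begin{equation}\label{eq:third}
(\nstar+3)C_\lambda\ge\ell_\lambda-\log(1+\ell_\lambda)-1-\varepsilon.
\end{equation}
We may assume that the left-hand side is at most $\ell_\lambda$. If $\bl<s_0$, then \eqref{eq:third} follows from Lemma~\ref{lem:entropy}. The case $\lambda<s_0$ is symmetric: exchanging $(p,a,\lambda)$ with $(q,b,\bl)$ preserves balance, because $\theta_{\bl}=1-\theta_\lambda$. In the remaining case, $R_\lambda(\ell_\lambda)\le(1-s_0)\log(1+\ell_\lambda)$. Proposition~\ref{prop:overlap}(ii) with $n=\nstar+1$ then gives \eqref{eq:third} as soon as $s_0\log(1+L)\ge K_1$.

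Now $\ell_\lambda/C_\lambda\ge N$ and $\ell_\lambda\ge L$, and the function $(\log(1+z)+1+\varepsilon)/z$ is decreasing. For large $L$, \eqref{eq:third} thus yields
\[
\nstar+3\ge N\left(1-\frac{\log(1+L)+1+\varepsilon}L\right).
\]

\paragraph{A matching example.} Let $L$ be large. In the Bayesian setting, put $\mu:=L+1/L$ and $\nu:=\delta/(2L\bpi)$. In the prior-free setting, assume $\beta\le\alpha$ by symmetry, and put $\mu:=\log(1/\alpha)$ and $\nu:=\beta$. In both cases, $L\le\mu\le L+1$ and $\log(1/\nu)\ge L$. Moreover,
\begin{equation}\label{eq:ell-lower}
\ell_\lambda\ge\lambda\left(\mu-\frac1L\right)+\bl\left(\log\frac1\nu-\log(2L)\right).
\end{equation}
This is an equality in the Bayesian case. In the prior-free case, take $w=e^{-1/L}$ and use $\overline w\ge1/(2L)$.

Let $p:=\Poi(\mu/n)$ and $q:=\Poi(\nu/n)$. The test that answers $p$ exactly when one of $n$ samples is nonzero has $e_1=e^{-\mu}$ and $e_2\le\nu$. It meets the error requirement, so $\nstar\le n$. With $j:=1-3(\log L)/L$, the inequalities $e^z\ge j(1+z)$ and $\nu\le j$ give
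\[
nC_\lambda=\lambda\mu+\bl\nu-\mu^\lambda\nu^{\bl}\le\lambda\big(\mu-j(1+\log\mu)\big)+\bl\,j\log\frac1\nu.
\]
Comparing this with \eqref{eq:ell-lower} term by term, we obtain
\[
\frac nN=\max_\lambda\frac{nC_\lambda}{\ell_\lambda}
\le\max\left\{\frac{\mu-j(1+\log\mu)}{\mu-1/L},\ \frac{j}{1-\log(2L)/L}\right\}
=1-\frac{\log L+1+o(1)}L.
\]
Since $N$ is proportional to $n$, letting $n\to\infty$ removes the three extra samples.
\end{proof}

\section{Optimality: Proof of Theorem~\ref{thm:tight}}\label{sec:tight}

In this section, constants may depend on $\lambda_0$. Write $t:=\lambda_0$ and $s:=1-\lambda_0\le1/2$. In both instances the log-likelihood ratio lies on a lattice. The threshold is a lattice point in the first, and lies between two lattice points in the second.

\paragraph{Construction.} Choose a real $j\ge4$ with $j\asymp k_0$, and put
\[
M:=1+\frac{\log(L_0/k_0)}s,\qquad x:=\frac{2je^{sM}}s\asymp L_0.
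\]
Fix an integer $n\ge x$. One sample is a triple of independent Poisson variables, with means
\[
\tfrac1n\big(je^{sM},\ x-j\psi(sM),\ 0\big)\ \text{ under }p,\qquad
\tfrac1n\big(je^{-tM},\ 0,\ x-j\psi(-tM)\big)\ \text{ under }q.
\]
Both $j\psi(sM)$ and $j\psi(-tM)$ are at most $x/2$. With $z:=(\lambda-t)M$, a direct computation gives
\begin{equation}\label{eq:exampleC}
nC_\lambda=x-j\psi(z)\in[x/2,x],\qquad
\kappa_\lambda\asymp\lambda^2\bl^2M^2e^{z-sM}.
\end{equation}
For $\pi=1/2$, we have $\ell_\lambda\equiv L$, so $\lambda^*=t$. Also $\log(e/\kappa_t)\asymp M$, so $\rho_t\asymp e^{-sM}$. Whenever $L\asymp x$, it follows that $1+\rho_tL\asymp j$ and
\begin{equation}\label{eq:exampleR}
U_t(L)=\tfrac12\log j+O(1),\qquad R_t(L)=\tfrac12\log j+stM+O(1).
\end{equation}
Under the tilt $\lambda=t$, we have $S_n=stM(J-j)$ with $J\sim\Poi(j)$. By \eqref{eq:tilt},
\[
\cO_n(L,L)=e^{L-x}Z,\qquad Z:=\E\min\left\{e^{sM(J-j)},e^{-tM(J-j)}\right\}.
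\]
Recall that $\max_i\P(J=i)=\P(J=\lfloor j\rfloor)\asymp j^{-1/2}$.

\paragraph{First instance.} Take $j$ to be an integer, so that $Z\asymp j^{-1/2}$. Choose $\delta$ so that $L=x+\log(1/Z)+1\asymp x$. Then $\cO_n>1$, and hence
\[
\nstar>n=\frac x{C_t}=\frac{L-U_t(L)+O(1)}{C_t}.
\]
This matches the upper bound in \eqref{eq:main}.

\paragraph{Second instance.} Take $j$ with fractional part $t$. The values of $J-j$ closest to zero are $-t$ and $s$, so $Z\asymp j^{-1/2}e^{-stM}$. Choose $\delta$ so that $L=x+\log(1/Z)\asymp x$. Then $\nstar\le n$, and $L=x+R_t(L)+O(1)$ by \eqref{eq:exampleR}. We claim that
\begin{equation}\label{eq:other}
R_\lambda(L)\le R_t(L)+j\psi(z)+O(1)\qquad\text{for all }\lambda\in(0,1).
\end{equation}
Given this, \eqref{eq:exampleC} shows that $L-R_\lambda(L)\ge nC_\lambda-O(1)$ and $C_t/2\le C_\lambda\le1$. The lower bound in \eqref{eq:main} is then at least $n-O(1/C_t)$, as required.

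To prove \eqref{eq:other}, note that $\psi(z)\ge|z|-1$ and $j\ge4$ give
\[
j\psi(z)\ge\tfrac j2\psi(z)+2|z|-2.
\]
If $\min(\lambda,\bl)<s/2$, then $|z|\ge sM/2$ and $\psi(z)\gtrsim1$. In this case,
\[
j\psi(z)\ge\log j+sM-O(1)\ge\log(1+L)-O(1)\ge R_\lambda(L)-O(1).
\]
Otherwise $\kappa_\lambda\gtrsim\kappa_te^{-|z|}$. By \eqref{eq:Lambda}, $\log(1/\rho)$ is an increasing $3$-Lipschitz function of $\log(1/\kappa)$, so $\rho_\lambda\gtrsim\rho_te^{-3|z|}$. In \eqref{eq:R}, replacing $\gamma_t$ by $\gamma_\lambda$ adds at most $|\lambda-t|(sM+O(1))\le|z|/2+O(1)$. Replacing $\rho_t$ by $\rho_\lambda$ then adds at most $\frac32|z|+O(1)$. This proves \eqref{eq:other} and the theorem.\qed

\section{Discussion}

We have given a second-order expansion of the sample complexity that is valid for all distributions and priors. Its remaining uncertainty $W_\lambda$ reflects the position of the threshold among the values of the likelihood ratio. By Theorem~\ref{thm:tight}, it cannot be reduced using only the order, the exponent, and the curvature.

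We have not optimized the constant $K$, and for bounded $L$ our results give only a constant-factor characterization. It would be interesting to compute the infimum in Theorem~\ref{thm:worst} exactly for each fixed $L$. Another question is whether its constant term is the same for quantum states, since the comparison behind Corollary~\ref{cor:quantum} loses a factor of two.

\begin{thebibliography}{NBHWX26}

\bibitem[AKVZ26]{AKVZ26} A.~Avital, A.~Kontorovich, R.~Vershynin, and G.~Zou. Total variation distance between product distributions: an analytic proxy. arXiv:2609.21049.

\bibitem[BKS99]{BKS99} I.~Benjamini, G.~Kalai, and O.~Schramm. Noise sensitivity of Boolean functions and applications to percolation. \emph{Publ. Math. IH\'ES} 90, 1999.

\bibitem[BLM13]{BLM13} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

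\bibitem[BR60]{BR60} R.~R. Bahadur and R.~Ranga Rao. On deviations of the sample mean. \emph{Ann. Math. Statist.} 31, 1960.

\bibitem[BVE26]{BVE26} R.~Bruno, A.~Vandenbroucque, and A.~R. Esposito. Finite-sample binary hypothesis testing via R\'enyi divergences: strong converse and local privacy. arXiv:2609.27617.

\bibitem[Che52]{Che52} H.~Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Ann. Math. Statist.} 23, 1952.

\bibitem[CL26]{CL26} H.-C. Cheng and P.-C. Liu. Multiple quantum hypothesis testing: one-shot pairwise bounds and sharp asymptotics. arXiv:2606.06246.

\bibitem[Ess68]{Ess68} C.-G. Esseen. On the concentration function of a sum of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete} 9, 1968.

\bibitem[GW26]{GW26} A.~Grootveld and M.~M. Wilde. Attaining the limits of quantum hypothesis testing: optimal errors up to constant factors. arXiv:2612.22836.

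\bibitem[KK19]{KK19} N.~Keller and O.~Klein. Biased halfspaces, noise sensitivity, and local Chernoff inequalities. \emph{Discrete Analysis}, 2019.

\bibitem[KPJ25]{KPJ25} H.~Kazemi, A.~Pensia, and V.~Jog. The sample complexity of distributed simple binary hypothesis testing under information constraints. COLT 2025; arXiv:2506.13686.

\bibitem[LK24]{LK24} V.~Lungu and I.~Kontoyiannis. Finite-sample expansions for the optimal error probability in asymmetric binary hypothesis testing. arXiv:2404.09605.

\bibitem[Nak18]{Nak18} B.~Nakibo\u{g}lu. The sphere packing bound for memoryless channels. arXiv:1804.06372.

\bibitem[NBHWX26]{NBHWX26} T.~Nuradha, S.~Bhalerao, C.~Hirche, M.~M. Wilde, and M.~Xu. Super-multiplicativity of the noncommutative minimum and applications to quantum privacy and hypothesis testing. arXiv:2611.30038.

\bibitem[NS09]{NS09} M.~Nussbaum and A.~Szko{\l}a. The Chernoff lower bound for symmetric quantum hypothesis testing. \emph{Ann. Statist.} 37, 2009.

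\bibitem[PJL24]{PJL24} A.~Pensia, V.~Jog, and P.-L. Loh. The sample complexity of simple binary hypothesis testing. COLT 2024; arXiv:2403.16981.

\bibitem[SGB67]{SGB67} C.~E. Shannon, R.~G. Gallager, and E.~R. Berlekamp. Lower bounds to error probability for coding on discrete memoryless channels.~I. \emph{Information and Control} 10, 1967.

\bibitem[Ste86]{Ste86} C.~Stein. \emph{Approximate Computation of Expectations}. Institute of Mathematical Statistics, 1986.

\bibitem[vB72]{vB72} P.~van Beek. An application of Fourier methods to the problem of sharpening the Berry--Esseen inequality. \emph{Z. Wahrsch. Verw. Gebiete} 23, 1972.

\bibitem[ZL18]{ZL18} Z.~Zhou and P.~Li. Non-asymptotic Chernoff lower bound and its application to community detection in stochastic block model. arXiv:1812.11269.

\end{thebibliography}

\appendix
\section{Auxiliary results}

\subsection{Proof of Claim~\ref{cl:bregman}}\label{app:bregman}

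Put $v:=|F(u+d)-F(u)|$. For $z\ge0$, we have $\omega(u+z)\le\omega(u)e^{z/\lambda}$ and $\omega(u-z)\le\omega(u)e^{z/\bl}$.

\paragraph{Case 1: $d\ge0$.} Put $T:=\lambda(e^{d/\lambda}-1)\ge d$. Integrating $\omega$ gives $v\le\omega(u)T$ and $v\le d$. For $w\ge0$, we have $1-e^{-w}\le2w/(2+w)$, which is equivalent to $\tanh(w/2)\le w/2$. With $w=d/\bl$, this gives
\[
\Psi(d)=T-\bl\big(1-e^{-d/\bl}\big)\ge T-\frac{cd}{c+d}\ge T\cdot\frac d{c+d}.
\]
Hence $\omega(u)\Psi(d)\ge v^2/(c+v)$. Since $G(u)=G(u+d)+v\ge c+v$, the first bound in \eqref{eq:B} proves the claim.

\paragraph{Case 2: $d<0$.} Put $w:=|d|/\bl$. Since $\omega\le\sqrt\omega$,
\[
v\le\sqrt{\omega(u)}\int_0^{|d|}e^{z/(2\bl)}\,dz=2\bl\sqrt{\omega(u)}\,\big(e^{w/2}-1\big).
\]
We have $(e^{w/2}-1)^2=e^w-1-2(e^{w/2}-1)\le\psi(w)$. Also, $\Psi(d)=\lambda\psi(d/\lambda)+\bl\psi(w)\ge\bl\psi(w)$. The second bound in \eqref{eq:B} now gives
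\[
B\big(G(u+d),G(u)\big)\le\frac{v^2}{2c}\le\bl\,\omega(u)\psi(w)\le\omega(u)\Psi(d).
\]
This completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:single}}

Let $a:=\log(\pi/\delta)$ and $b:=\log(\bpi/\delta)$, and let $\epsilon$ be small. By Claim~\ref{cl:overlap}, the pairs $(\Ber(\epsilon a),\Ber(0))$ and $(\Ber(0),\Ber(\epsilon b))$ both have $\nstar\le\lceil1/\epsilon\rceil$.

Form a third pair by choosing one of these two with a fair coin, and revealing the coin along with the sample. Its $f$-divergence is the average of the other two. As $\Xi$ is nonincreasing, the hypothesis gives $\nstar\le A\lceil1/\epsilon\rceil$ for the third pair.

On the other hand, with $J\sim\mathrm{Bin}(n,1/2)$, the third pair has
\[
\cO_n(a,b)=\E\min\left\{e^a(1-\epsilon a)^J,\ e^b(1-\epsilon b)^{n-J}\right\}.
\]
Fix $\tau\in(0,2)$ and let $n=\lfloor\tau/\epsilon\rfloor$. By the law of large numbers, this overlap tends to $e^{a(1-\tau/2)}>1$ as $\epsilon\to0$. Hence $\nstar>\lfloor\tau/\epsilon\rfloor$ for small $\epsilon$, and so $A\ge\tau$.\qed

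\end{document}
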